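# Online-to-Batch with Lookahead, Exponential Weights, and Acceleration Beyond $1/T^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive accelerated methods minimize an $L$-smooth convex loss over a domain of diameter $B$ at the rate $O(LB^2/T^2+\sigma B/\sqrt T)$, without being told $L$ or the gradient variance $\sigma^2$. We show that the first term can adapt to the whole spectrum of the curvature at no cost to the second. Suppose the loss is smooth with respect to an unknown matrix $H$. From unbiased gradients of bounded variance alone, we obtain the rate
$$O\left(\min\left\{\frac{L}{T^2},\frac{\operatorname{tr}(H)\log T}{T^{5/2}}\right\}B^2+\frac{\sigma B}{\sqrt T}\right).$$
If the gradients come from convex sample losses, each of which may be differentiated at two points, the exponent $5/2$ improves to $3$. This is optimal up to the logarithm. The bounds are dimension-free, need no continuity of the Hessian, and use no knowledge of $H$, $L$ or $\sigma$.

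## 1 Adaptive Acceleration

We wish to minimize a convex function $\mathcal L$ over a convex set $D$ of diameter $B$, using $T$ unbiased gradient estimates of variance at most $\sigma^2$. For $L$-smooth losses, Lan (2012) obtained expected error
$$O\left(\frac{LB^2}{T^2}+\frac{\sigma B}{\sqrt T}\right)\tag{1}$$
with step sizes tuned to $L$ and $\sigma$. Cutkosky (2019, Theorem 4) used his anytime online-to-batch conversion to reach (1), up to logarithms, without knowing either quantity.

Later work removed the logarithms and allowed constraints (Kavis et al., 2019; Joulani et al., 2020), and relaxed the need to know $B$ (Kreisler et al., 2024; Ji and Lan, 2026; Zhao et al., 2026). In all of these results, (1) remains the target.

The rate (1) is optimal when the curvature can be as large as $L$ in about $T$ directions at once. Many losses are better behaved. In logistic regression with features $a$, for example, the Hessian is everywhere dominated by $H=\mathbb E[aa^\top]$. The usual bound $\mathbb E\|a\|^2$ on the smoothness constant then bounds the entire *trace* of $H$. We would like to profit from this without knowing $H$, and in the presence of noise.

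Our main result (Theorem 3) replaces $L$ in (1) by a quantity
$$L_k(H)\le\min\{\|H\|,\ \operatorname{tr}(H)/k\}.$$
With the usual stochastic gradient oracle we can take $k$ of order $\sqrt T/\log T$. With convex sample losses we can take $k$ of order $T/\log T$. In both cases the noise term remains $O(\sigma B/\sqrt T)$, and the guarantee is never worse than (1). The method combines a conversion that lets the online learner inspect its loss before committing (Section 2) with an exponential-weights learner that occasionally makes a soft cutting-plane step (Section 3).

Spectrum-dependent rates are classical for conjugate gradients on quadratics (Axelsson and Lindskog, 1986). The closest work we know is that of Liu et al. (2023), who obtain such rates from exact gradients for quadratics and for losses with Lipschitz Hessians. Accelerated adaptive preconditioning handles matrix smoothness with noise, but keeps the exponent $2$ (Kovalev, 2025).

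Rates near $T^{-3}$ have recently been proved over the $\ell_1$ ball (Ouyang, 2026; Martínez-Rubio et al., 2026; Loginov et al., 2026). Those gains come from the known shape of the domain and disappear on a Euclidean ball. The stochastic cutting-plane method of Marsden et al. (2025) pays for the ambient dimension. To our knowledge, no earlier method improves the exponent in (1) for general convex losses with noisy gradients and an unknown $H$ of bounded trace.

Our results concern the number of gradient queries. The algorithm uses exact means and covariances of log-concave densities, and we make no claim about its running time. The absolute constants are large and have not been optimized. Like Cutkosky (2019), we assume that $B$ is known.

### 1.1 Notation and Definitions

The set $D\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $B$. The loss $\mathcal L:\mathbb R^d\to\mathbb R$ is convex, $x^\star$ minimizes it over $D$, and $\Delta(x)=\mathcal L(x)-\mathcal L(x^\star)$. We write $\|u\|_M^2=u^\top Mu$ and $a_+=\max(a,0)$. The notation $O(\cdot)$ hides absolute constants.

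For a matrix $H\succeq0$, we call $\mathcal L$ **$H$-smooth** if
$$\mathcal L(y)\le\mathcal L(x)+\langle\nabla\mathcal L(x),y-x\rangle+\tfrac12\|y-x\|_H^2\qquad\text{for all }x,y\in\mathbb R^d.$$
We let $L$ be the least number such that $\mathcal L$ is $LI$-smooth. Thus $L\le\|H\|$.

If $H$ has eigenvalues $\mu_1\ge\dots\ge\mu_d$, define
$$L_k(H)=\max_{1\le j\le d}\big(e^{-k}\mu_1\cdots\mu_j\big)^{1/j}.$$
This expression is familiar from entropy numbers of diagonal operators (Gordon et al., 1987). The definition and the AM–GM inequality give
$$L_k(H)\le e^{-k/d}\|H\|,\qquad L_k(H)\le\frac{\operatorname{tr}(H)}{ek},\qquad\sum_i\Big(\log\frac{\mu_i}{L_k(H)}\Big)_+\le k.\tag{2}$$

We consider two oracles.

- The **plain oracle** answers a query $x\in D$ with an independent draw from a distribution that depends only on $x$. The answer $g$ satisfies $\mathbb Eg=\nabla\mathcal L(x)$ and $\mathbb E\|g-\nabla\mathcal L(x)\|^2\le\sigma^2$.
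- The **sample oracle** is a plain oracle of the form $g=\nabla f(x,\xi)$, where $\mathcal L=\mathbb Ef(\cdot,\xi)$ and each $f(\cdot,\xi)$ is convex. One sample $\xi$ may be used at two points, which counts as two queries. The sample losses need not be smooth.

For non-smooth functions, $\nabla$ denotes a subgradient. We set $\iota=1$ for the plain oracle and $\iota=0$ for the sample oracle. Neither oracle provides function values.

## 2 Online-to-Batch with Lookahead

The anytime conversion evaluates gradients at a running weighted average of the learner's points. We keep that average and give the learner two additional freedoms. It may query the current loss before choosing a point, and it may then reduce the weight of the round.

The loss below is the contracted objective of Doikov and Nesterov (2020). The weight reduction is the momentum damping of Carmon et al. (2022).

> **Algorithm 1: Online-to-Batch with Lookahead**
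>
> Start from $x_0\in D$ and $A_0=0$. For $t=1,\dots,T$:
>
> 1. Set $\alpha_t=\sqrt{1+A_{t-1}}$ and
> $$F_t(u)=(A_{t-1}+\alpha_t)\,\mathcal L\Big(\frac{A_{t-1}x_{t-1}+\alpha_tu}{A_{t-1}+\alpha_t}\Big).$$
> 2. The learner queries stochastic gradients of $F_t$ in $D$, then returns $w_t\in D$ and $\theta_t\in(0,1]$.
> 3. Set $A_t=A_{t-1}+\theta_t\alpha_t$ and $x_t=(A_{t-1}x_{t-1}+\theta_t\alpha_tw_t)/A_t$.

A stochastic gradient of $F_t$ is $\alpha_t$ times one oracle answer at a point of $D$.

**Theorem 1.** *For every $t\le T$, Algorithm 1 satisfies*
$$0\le A_t\Delta(x_t)\le R_t:=\sum_{i=1}^t\theta_i\big(F_i(w_i)-F_i(x^\star)\big).$$
*Stochastic gradients of $F_t$ have variance at most $T^2\sigma^2$, and $F_t$ is $H$-smooth whenever $\mathcal L$ is. If $\theta_t=1$ in at least $T/2$ rounds, then $A_T\ge T^2/25$.*

*Proof.* Convexity gives
$$A_t\mathcal L(x_t)\le(1-\theta_t)A_{t-1}\mathcal L(x_{t-1})+\theta_tF_t(w_t),\qquad F_t(x^\star)\le A_{t-1}\mathcal L(x_{t-1})+\alpha_t\mathcal L(x^\star).$$
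Hence $A_t\Delta(x_t)-A_{t-1}\Delta(x_{t-1})\le\theta_t(F_t(w_t)-F_t(x^\star))$, and summing proves the first claim.

We have $\alpha_1=1$ and $\alpha_{t+1}^2=\alpha_t^2+\theta_t\alpha_t$. Therefore $1\le\alpha_t\le t$, which gives the variance bound. Smoothness follows from $\alpha_t^2\le A_{t-1}+\alpha_t$. Finally, $\theta_t=1$ implies $\alpha_{t+1}\ge\alpha_t+2/5$, so $T/2$ such rounds give $\sqrt{1+A_T}\ge1+T/5$. ∎

## 3 General Analysis

We now build a learner and bound $R_t$ without using smoothness. Fix the constants and positive integers
$$c=\frac1{128},\qquad K=\frac{16}{c^2}=2^{18},\qquad k,J\ \text{ with }\ 4KkJ\le T.$$
Set $s=B/\sqrt k$ and $b=\lfloor T/(4KkJ)\rfloor$.

The learner runs exponential weights from the prior $p_0=N(0,s^2I)$, projecting so that the mean stays in $D$, as in van der Hoeven et al. (2018). It plays a gradient step from the mean, as in linear coupling (Allen-Zhu and Orecchia, 2017). The step is preconditioned by the covariance.

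When that step meets high curvature, we occasionally add a hinge loss to the update. This acts as a soft center-of-gravity cut; see Bubeck et al. (2020) for cuts of Gaussian measures, and Asi and Duchi (2019) for nonlinear models of sample losses. The hinge is affordable because its value at $x^\star$ is bounded by a Bregman divergence that the usual regret analysis discards.

### 3.1 Log-Concave Weights

Let $\mathcal P$ be the set of probability densities proportional to $\exp(-\|u\|^2/(2s^2)-\varphi(u))$, where $\varphi:\mathbb R^d\to\mathbb R$ is convex and Lipschitz. We use two published facts.

- Every $p\in\mathcal P$ has covariance at most $s^2I$ (Brascamp and Lieb, 1976).
- A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(|Y|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

Throughout this section, fix a comparator $Q=N(x^\star,\Sigma)$ with $0\prec\Sigma\preceq s^2I$, and abbreviate $\mathrm{KL}(p)=\mathrm{KL}(Q\|p)$. The algorithm does not know $Q$.

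**Lemma 1.** *Let $p\in\mathcal P$ have mean $z$ and covariance $C$, and put $\Psi(y)=\log\mathbb E_{u\sim p}e^{\langle y,u-z\rangle}$.*

1. *$\Psi(y)\le s^2\|y\|^2/2$ for every $y$.*
2. *$\Psi(y)\le\|y\|_C^2$ if $\|y\|_C\le1/7$.*
3. *$\frac13\log\mathbb E_pe^{-3\langle y,u-w\rangle_+}\le-\|y\|_C/16$ if $\|y\|_C\le c$ and $\|w-z\|_{C^{-1}}\le4c$.*
4. *There is a density $\Pi(p)\in\mathcal P$, not depending on $Q$, with mean in $D$ and $\mathrm{KL}(\Pi(p))\le\mathrm{KL}(p)$.*

*Proof.* The Hessian of $\Psi$ is the covariance of a member of $\mathcal P$. Since $\Psi(0)=0$ and $\nabla\Psi(0)=0$, part 1 follows.

For $y\ne0$, put $a=\|y\|_C$ and $Y=\langle y,u-z\rangle/a$. This variable is log-concave with mean $0$ and variance $1$, so the tail bound gives $\mathbb E|Y|^j\le e\,j!$. For $a\le1/7$,
$$\mathbb Ee^{aY}\le1+\frac{a^2}2+\frac{ea^3}{1-a}\le1+a^2,$$
which proves part 2.

The density bound gives $\mathbb EY_+=\mathbb E|Y|/2\ge1/8$. Under the hypotheses of part 3, the variable $\langle y,u-w\rangle_+$ therefore has mean at least $(1/8-4c)a=3a/32$. Its second moment is at most $2a^2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the left side of part 3 is at most $-3a/32+3a^2\le-a/16$.

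For part 4, let $y$ minimize
$$\log\mathbb E_pe^{-\langle y,u\rangle}+\max_{x\in D}\langle y,x\rangle.$$
This convex function is coercive because $p$ has full support and $0\in D$. Define $\Pi(p)\propto p(u)e^{-\langle y,u\rangle}$. By optimality, its mean is a subgradient of the support function of $D$, and so lies in $D$. Moreover,
$$\mathrm{KL}(\Pi(p))-\mathrm{KL}(p)=\langle y,x^\star\rangle+\log\mathbb E_pe^{-\langle y,u\rangle}.$$
This is at most the minimum value, which is at most the value $0$ attained at $y=0$. ∎

### 3.2 One Round

> **Algorithm 2: One Round of Exponential Weights with Cuts**
>
> **Input:** the loss $F=F_t$, a temperature $\lambda>0$, and $p\in\mathcal P$ with mean $z\in D$ and covariance $C$.
>
> 1. Draw a stochastic gradient $m$ of $F$ at $z$.
> 2. Let $w$ minimize $\langle m,u\rangle+\frac\lambda8\|u-z\|_{C^{-1}}^2$ over $u\in D$ with $\|u-z\|_{C^{-1}}\le4c$. Let $n$ be the normal vector in (3) below.
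> 3. Draw a stochastic gradient $g$ at $w$. Set
> $$M=\|m+n\|_C,\qquad V=\|g-m\|_C,\qquad N=M+V,$$
> $$q=\min\{1,N/(c\lambda)\},\qquad\theta=\min\{1,c\lambda/N\}.$$
> 4. Draw fresh gradients $m'$ at $z$ and $g'$ at $w$. Set $\varepsilon=\|m'-m\|+\|g'-g\|$.
> 5. Draw $\chi\sim\mathrm{Bernoulli}(q^2)$. If $\chi=1$, form a fresh estimate $\hat v$ of $v=\nabla F(w)-\nabla F(z)$. With the sample oracle, use one sample at both points. With the plain oracle, average $b$ independent differences. Set
> $$h(u)=\frac{c\lambda}{\max\{N,\|\hat v\|_C\}}\,\langle\hat v,u-w\rangle_+.$$
> 6. Set $\ell(u)=\theta\langle m'+n,u-z\rangle+\chi h(u)$. Normalize $pe^{-\ell/\lambda}$ and apply $\Pi$ to obtain $p^+$. Return $w$ and $\theta$.

If $N=0$, we take $\theta=1$ and $q=0$.

Write $r=\|w-z\|_{C^{-1}}$. The point $z\in D$ is interior to the ellipsoid in step 2. The optimality conditions therefore provide a vector $n$ in the outer normal cone of $D$ at $w$, and a number $\rho\ge1$, such that
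$$m+n=\frac{\rho\lambda}4C^{-1}(z-w),\qquad\rho=1\text{ unless }r=4c.\tag{3}$$
It follows that $r=4\min\{M/\lambda,c\}$. With $a=\theta M/\lambda$ and $a'=\theta V/\lambda$, we obtain
$$\langle m+n,w-z\rangle=-Mr,\qquad a+a'=\frac{\theta N}{\lambda}=cq,\qquad4a\le r\le4cq.\tag{4}$$

Let $\mathbb E'$ denote expectation conditional on everything up to the end of step 3, and put $\bar\varepsilon=\mathbb E'\varepsilon$. For the analysis, we regard $\hat v$ as drawn in every round, independently of $\chi$. For either oracle, Jensen's inequality and the triangle inequality give
$$\|m-\nabla F(z)\|+\|g-\nabla F(w)\|\le\bar\varepsilon,\qquad\mathbb E'\|\hat v-(g-m)\|\le\bar\varepsilon,\qquad\mathbb E'\|\hat v-v\|\le2\bar\varepsilon.\tag{5}$$

**Lemma 2.** *Let $\delta=\iota T\sigma B\sqrt{2/b}$. Then $\theta(F(w)-F(x^\star))\le P+X$ for random variables $P$ and $X$ satisfying*
$$P\le\lambda\big(\mathrm{KL}(p)-\mathrm{KL}(p^+)\big)+\frac{3s^2\varepsilon^2}{2\lambda},\tag{6}$$
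$$P\le\lambda\,\mathrm{KL}(p)+B\varepsilon,\tag{7}$$
$$\mathbb E'X\le-c^2\lambda q^2+3qs\bar\varepsilon+q\delta+q\theta\|v\|_\Sigma.\tag{8}$$

*Proof.* Put $\gamma=\frac{c\lambda}{16}\min\{1,\|\hat v\|_C/N\}$ and define
$$P=\theta\langle m'+n,z-x^\star\rangle-3\lambda a^2-\chi(\mathbb E_Qh-\gamma).$$
Split $\ell$ into the three terms $\theta\langle m+n,u-z\rangle$, $\theta\langle m'-m,u-z\rangle$ and $\chi h$. Apply Hölder's inequality with exponents $(3,3,3)$, and then parts 2, 1 and 3 of Lemma 1, respectively. Part 2 applies because $3a\le3c\le1/7$. The result is
$$\lambda\log\mathbb E_pe^{-\ell/\lambda}\le3\lambda a^2+\frac{3s^2\|m'-m\|^2}{2\lambda}-\chi\gamma.$$
By part 4,
$$\lambda\big(\mathrm{KL}(p^+)-\mathrm{KL}(p)\big)\le\mathbb E_Q\ell+\lambda\log\mathbb E_pe^{-\ell/\lambda}.$$
These two inequalities prove (6). Repeating the calculation with $m$ in place of $m'$, and dropping the nonnegative final divergence, gives $P-\theta\langle m'-m,z-x^\star\rangle\le\lambda\,\mathrm{KL}(p)$. This proves (7).

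Next let $\beta=F(x^\star)-F(z)-\langle\nabla F(z),x^\star-z\rangle\ge0$. By convexity and $\langle n,w-x^\star\rangle\ge0$,
$$F(w)-F(x^\star)\le\langle\nabla F(w)+n,w-z\rangle+\langle\nabla F(z)+n,z-x^\star\rangle-\beta.$$
We may therefore take
$$X=\theta\langle\nabla F(w)+n,w-z\rangle+\theta\langle\nabla F(z)-m',z-x^\star\rangle-\theta\beta+3\lambda a^2+\chi(\mathbb E_Qh-\gamma).$$
The second term has conditional mean zero. By (4), (5) and $C\preceq s^2I$, the first term is at most
$$-\theta Mr+\theta Vr+rs\bar\varepsilon\le-4\lambda a^2+4\lambda cqa'+4cqs\bar\varepsilon.\tag{9}$$

It remains to weigh the gain from the cut against its cost. Since $N\ge V$, we have $\min\{N,\|\hat v\|_C\}\ge V-s\|\hat v-(g-m)\|$. Using $qc\lambda=\theta N$ and $8c=1/16$, the gain satisfies
$$\mathbb E'[\chi\gamma]=\frac{q\theta}{16}\mathbb E'\min\{N,\|\hat v\|_C\}\ge8\lambda cqa'-\frac{qs\bar\varepsilon}{16}.\tag{10}$$

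For the cost, observe that every convex function $\phi$ satisfies
$$\langle\nabla\phi(w)-\nabla\phi(z),x^\star-w\rangle_+\le\phi(x^\star)-\phi(z)-\langle\nabla\phi(z),x^\star-z\rangle.\tag{11}$$
Indeed, the right side is nonnegative. The inequality without the positive part follows by adding
$$\phi(x^\star)\ge\phi(w)+\langle\nabla\phi(w),x^\star-w\rangle\quad\text{and}\quad\phi(w)\ge\phi(z)+\langle\nabla\phi(z),w-z\rangle.$$

With the sample oracle, apply (11) to the sampled version of $F$ that produced $\hat v$. The right side has conditional mean $\beta$. With the plain oracle, apply (11) to $F$ and use $\mathbb E'\|\hat v-v\|\le T\sigma\sqrt{2/b}$. In both cases,
$$\mathbb E'\langle\hat v,x^\star-w\rangle_+\le\beta+\delta.$$
Also $\mathbb E_Q\langle\hat v,u-w\rangle_+\le\langle\hat v,x^\star-w\rangle_++\|\hat v\|_\Sigma$, and the coefficient in $h$ is at most $c\lambda/N$. Thus (5) and $\Sigma\preceq s^2I$ give
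$$\mathbb E'[\chi\,\mathbb E_Qh]\le q\theta\big(\beta+\delta+\|v\|_\Sigma+2s\bar\varepsilon\big).\tag{12}$$

Insert (9), (10) and (12) into $\mathbb E'X$. The terms containing $\beta$ have nonpositive sum. The coefficients of $qs\bar\varepsilon$ sum to less than $3$. The terms containing $a$ and $a'$ sum to
$$-\lambda a^2-4\lambda(a+a')a'\le-\lambda(a+a')^2=-c^2\lambda q^2.$$
This proves (8). ∎

Inequality (11) explains the difference between the oracles. A cut made from a convex sample is paid for by that sample's own Bregman divergence, so it needs no averaging.

### 3.3 Adapting the Temperature

Start the learner with $p=p_0$ and a temperature $\lambda_1>0$. Define
$$E_t=B\Big(\sum_{i\le t}\varepsilon_i^2\Big)^{1/2}.$$
Call round $t$ *loud* if $E_t>k\lambda_t$, and *quiet* otherwise. After each round, apply the following rule.

- If the round is loud, restart with $\lambda_{t+1}=2E_t/k$.
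- Otherwise, if the sum of $q_i^2+\chi_i$ since the last restart has reached $Kk$, restart with $\lambda_{t+1}=2\lambda_t$.
- Otherwise, continue with $p^+$ and $\lambda_{t+1}=\lambda_t$.

A restart resets the density to $p_0$ and leaves $x_t$ and $A_t$ unchanged. The rounds between restarts form a *phase*. At the $J$th restart, the run *aborts*.

Let $\tau\le T$ be the last round executed. Let $Z$ be $k$ times the sum of the distinct values among $\lambda_1,\dots,\lambda_{\tau+1}$, and put
$$U=\sum_{t\le\tau}q_t\theta_t\|v_t\|_\Sigma.$$

**Theorem 2.** *With this learner, Algorithm 1 uses at most $5T$ queries and has $\theta_t<1$ in at most $T/2$ rounds. Moreover,*
$$\mathbb E[R_\tau+Z]\le2k\lambda_1+\mathbb EU+O\big(\sigma BT^{3/2}+\iota\,\sigma BTkJ\big).$$

*Proof.* There are at most $J$ phases, and in each one the sum of $q_t^2+\chi_t$ is at most $Kk+2\le2Kk$. Consequently,
$$\sum_{t\le\tau}(q_t^2+\chi_t)\le2KkJ\le T/2,\qquad\sum_{t\le\tau}q_t\le\sqrt{2KkJT}.\tag{13}$$
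The query count is at most $4T+2b\cdot2KkJ\le5T$. The claim about $\theta_t$ follows because $\theta_t<1$ implies $q_t=1$.

Write $E=E_\tau$ and $W=\sum_{t\le\tau}\lambda_t(q_t^2+\chi_t)$. Given the history before round $t$, the second moment of $\varepsilon_t$ is at most $8T^2\sigma^2$. Hence
$$\mathbb EE\le\sqrt8\,\sigma BT^{3/2},\qquad\mathbb EW=2\,\mathbb E\sum_{t\le\tau}\lambda_tq_t^2.$$
All temperatures are at most $2^J(\lambda_1+E/k)$, so $Z$ and $W$ are integrable.

In a quiet round,
$$\frac{s^2\varepsilon_t^2}{\lambda_t}=\frac{E_t^2-E_{t-1}^2}{k\lambda_t}\le2(E_t-E_{t-1}).$$
From one loud round to the next, $E_t$ at least doubles. Therefore
$$\sum_{\text{quiet}}\frac{s^2\varepsilon_t^2}{\lambda_t}\le2E,\qquad\sum_{\text{loud}}B\varepsilon_t\le\sum_{\text{loud}}E_t\le2E.\tag{14}$$

A loud restart adds $2E_t$ to $Z$. Any other restart adds $2k\lambda_t$, and it ends a phase that contributed at least $Kk\lambda_t$ to $W$. Thus
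$$Z\le k\lambda_1+4E+2W/K.\tag{15}$$

Use (6) in quiet rounds and (7) in loud rounds. A loud round ends its phase, so within each phase the divergences telescope to at most $\lambda\,\mathrm{KL}(p_0)$. We require the comparator to satisfy
$$\mathrm{KL}(p_0)\le k.\tag{16}$$
This is a standing hypothesis on $Q$ for the theorem, and we verify it in Section 4. Together with (14), it gives
$$\sum_{t\le\tau}P_t\le Z+5E.$$

In quiet rounds we use $3qs\varepsilon\le\frac{c^2}2\lambda q^2+\frac9{2c^2}s^2\varepsilon^2/\lambda$. In loud rounds we use $3qs\varepsilon\le3B\varepsilon$. The event $\{t\le\tau\}$ is determined before round $t$, so $\bar\varepsilon_t$ may be replaced by $\varepsilon_t$ when we sum (8) in expectation. This yields
$$\mathbb E\sum_{t\le\tau}X_t\le-\frac{c^2}4\mathbb EW+O(\mathbb EE)+\delta\sqrt{2KkJT}+\mathbb EU.$$
By (15), $\frac{c^2}4W=4W/K\ge2Z-2k\lambda_1-8E$. Finally, $b\ge T/(8KkJ)$ gives $\delta\sqrt{2KkJT}=O(\iota\sigma BTkJ)$. Adding the bounds on $\sum P_t$ and $\sum X_t$ proves the theorem. ∎

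## 4 Adaptivity and the Spectrum

We still need a starting temperature, and an answer to return if the run aborts. Two averaged gradients supply both.

> **Algorithm 3: Spectrum-Adaptive Stochastic Acceleration**
>
> **Input:** $D$, $B$, and integers $T,k,J$.
>
> 1. Average $T$ oracle answers at $0$ to obtain $\bar g_0$. Choose $x_0\in\arg\min_{x\in D}\langle\bar g_0,x\rangle$.
> 2. Average $T$ answers at $x_0$ to obtain $\bar g_1$. Set $\Gamma=B\|\bar g_1-\bar g_0\|$. If $\Gamma=0$, return $\hat x=x_0$.
> 3. Run Algorithm 1 with the learner of Section 3 and $\lambda_1=2^{-J}\Gamma T^2/k$.
> 4. Return $\hat x=x_0$ if the run aborts, and $\hat x=x_T$ otherwise.

**Theorem 3.** *Let $J\ge1$ and $J^2\le k\le2^{-20}T/J$. Algorithm 3 makes at most $7T$ queries. For every $H$ such that $\mathcal L$ is $H$-smooth,*
$$\mathbb E\Delta(\hat x)\le O\left(\frac{L_k(H)B^2}{T^2}+\frac{\sigma B}{\sqrt T}+\iota\,\frac{kJ\sigma B}{T}+2^{-J}LB^2\right).$$

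*Proof.* By continuity we may assume $H\succ0$. Write $L_k=L_k(H)$ and $\Lambda=L_kB^2/k$. Let $\Sigma$ have the eigenvectors of $H$, with eigenvalues $s^2\nu_i$, where $\nu_i=\min\{1,L_k/\mu_i\}$. Then $\Sigma\preceq s^2I$ and $H\preceq\Lambda\Sigma^{-1}$. By (2),
$$\mathrm{KL}(p_0)=\frac{\|x^\star\|^2}{2s^2}+\frac12\sum_i(\nu_i-1-\log\nu_i)\le\frac k2+\frac k2.$$
So (16) holds, and Theorem 2 applies conditionally on steps 1 and 2. We condition on those steps until the last paragraph.

We first bound $U$. Each $F_t$ is convex and $\Lambda$-smooth in the norm $\|\cdot\|_{\Sigma^{-1}}$. Cocoercivity of its gradient and (5) give
$$\|v\|_\Sigma^2\le\Lambda\langle v,w-z\rangle\le\Lambda r(V+s\bar\varepsilon).$$
By (4), it follows that $\theta^2\|v\|_\Sigma^2\le\Lambda(\lambda q^2+qs\bar\varepsilon)$. Hence, for any $\kappa>0$,
$$2q\theta\|v\|_\Sigma\le\kappa\Lambda q^2+\frac{\lambda q^2}\kappa+\frac{qs\bar\varepsilon}\kappa.$$

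Choose $\kappa=(\lambda/\Lambda)^{1/3}+k^{-1/2}$. This is determined before the round, so we may replace $\bar\varepsilon$ by $\varepsilon$ in expectation. In loud rounds, $qs\varepsilon/\kappa\le B\varepsilon$. In quiet rounds, $qs\varepsilon/\kappa\le\lambda q^2/\kappa^2+s^2\varepsilon^2/\lambda$. Using (14),
$$\mathbb EU\le\mathbb E\sum_{t\le\tau}q_t^2\Big(\Lambda^{2/3}\lambda_t^{1/3}+\Lambda^{1/3}\lambda_t^{2/3}+\frac\Lambda{\sqrt k}\Big)+2\,\mathbb EE.$$

Each phase has $\sum q_t^2\le2Kk$, and the temperature at least doubles between phases. The sum inside the expectation is therefore
$$O\Big(k\Lambda^{2/3}\lambda_\tau^{1/3}+k\Lambda^{1/3}\lambda_\tau^{2/3}+J\sqrt k\,\Lambda\Big)\le\tfrac12k\lambda_\tau+O(k\Lambda),$$
by Young's inequality and $J\le\sqrt k$. Since $k\lambda_\tau\le Z$ and $R_\tau\ge0$, Theorem 2 now gives
$$\mathbb E[R_\tau+Z]\le O\big(k\lambda_1+L_kB^2+\sigma BT^{3/2}+\iota\,\sigma BTkJ\big).\tag{17}$$

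If the run does not abort, Theorems 1 and 2 give $\Delta(x_T)\le25R_\tau/T^2$. If it aborts, then $Z\ge2^Jk\lambda_1=\Gamma T^2$. The choice of $x_0$ ensures
$$\Delta(x_0)\le\langle\nabla\mathcal L(x_0)-\bar g_0,x_0-x^\star\rangle\le\Gamma+B\|\bar g_1-\nabla\mathcal L(x_0)\|.$$
In every case, taking $R_\tau=Z=0$ when $\Gamma=0$, we obtain
$$\Delta(\hat x)\le\frac{25(R_\tau+Z)}{T^2}+B\|\bar g_1-\nabla\mathcal L(x_0)\|.\tag{18}$$

Now remove the conditioning. The last term of (18) has expectation at most $\sigma B/\sqrt T$, and $\mathbb E\Gamma\le LB^2+2\sigma B/\sqrt T$. Substituting (17) into (18) completes the proof. ∎

The parameters $k$ and $J$ can be chosen from $T$ alone.

**Corollary 1.** *Let $T\ge2$. For each oracle there is an algorithm that knows only $D$, $B$ and $T$, makes at most $7T$ queries, and satisfies the following bound for every $H$ such that $\mathcal L$ is $H$-smooth. With the plain oracle,*
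$$\mathbb E\Delta(\hat x)\le O\left(\min\left\{\frac L{T^2},\frac{\operatorname{tr}(H)\log T}{T^{5/2}}\right\}B^2+\frac{\sigma B}{\sqrt T}\right).$$
*With the sample oracle,*
$$\mathbb E\Delta(\hat x)\le O\left(\min\left\{\frac L{T^2},\frac{\operatorname{tr}(H)\log T}{T^{3}}\right\}B^2+\frac{\sigma B}{\sqrt T}\right).$$

*Proof.* Set $J=\lceil3\log_2T\rceil$. Take $k=\lfloor\sqrt T/J\rfloor$ for the plain oracle and $k=\lfloor2^{-20}T/J\rfloor$ for the sample oracle. These choices are admissible once $T$ exceeds an absolute constant. Apply Theorem 3 to both $H$ and $LI$, and use (2) and $L\le\operatorname{tr}(H)$. For smaller $T$, return $x_0$, whose expected error is $O(LB^2+\sigma B/\sqrt T)$. ∎

Running with $T=2,4,8,\dots$ and reporting the last completed run gives the same bounds without a known horizon.

Faster spectral decay gives faster rates. If $\mu_i\le\mu_1i^{-\omega}$, then $j!\ge(j/e)^j$ implies $L_k(H)\le\mu_1(\omega/k)^\omega$. With the sample oracle, take $J=\lceil\log_2^2T\rceil$ and $k=\lfloor2^{-20}T/J\rfloor$. For every fixed $\omega>0$, the smoothness term is then $\mu_1B^2/T^{2+\omega}$, up to logarithms and constants depending on $\omega$.

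There is also a consequence for mini-batching, since an average of convex sample losses is again convex. Fix $\operatorname{tr}(H)$, $B$ and $\sigma>0$, and suppose $S$ samples are available. Corollary 1 reaches error $O(\sigma B/\sqrt S)$ with about $S^{1/6}(\log S)^{1/3}$ sequential mini-batch gradients. The guarantee (1) calls for about $S^{1/4}$.

### 4.1 Non-Smooth Losses

The accelerated method of Cutkosky (2019) also converges on Lipschitz losses. Algorithm 3 retains this property, and adapts to any ellipsoid that contains the mean gradients.

**Theorem 4.** *Let $k,J\ge1$ satisfy $kJ\le2^{-20}T$. Suppose $\mathcal L$ is convex and $\nabla\mathcal L(x)\nabla\mathcal L(x)^\top\preceq G$ for all $x\in D$, where $G$ is an unknown matrix. Then Algorithm 3 satisfies*
$$\mathbb E\Delta(\hat x)\le O\left(B\sqrt{\frac{JL_k(G)}T}+\frac{\sigma B}{\sqrt T}+\iota\,\frac{kJ\sigma B}T+2^{-J}B\sqrt{\|G\|}\right).$$

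*Proof.* Construct $\Sigma$ and $\Lambda$ as in the proof of Theorem 3, with $G$ in place of $H$. Then (16) holds and $\|\nabla\mathcal L(x)\|_\Sigma^2\le\Lambda$ on $D$. Thus $\|v_t\|_\Sigma\le2T\sqrt\Lambda$, and (13) gives
$$U=O\big(BT^{3/2}\sqrt{JL_k(G)}\big).$$
Theorem 2 and inequality (18) did not use smoothness. Combine them with $\mathbb E\Gamma\le2B\sqrt{\|G\|}+2\sigma B/\sqrt T$. ∎

With the sample oracle and the parameters of Corollary 1, the rate becomes $O\big(B\sqrt{\operatorname{tr}(G)}\log(T)/T+\sigma B/\sqrt T\big)$.

### 4.2 Optimality

On a ball, error of order $\sigma B/\sqrt T$ is unavoidable even for linear sample losses, for which $H=0$ (Nemirovski and Yudin, 1983). For the smoothness term we use their chain construction, with local smoothing (Guzmán and Nemirovski, 2015) and a random rotation (Woodworth and Srebro, 2016). The argument is standard. We include it to record the rank of the hard instance.

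**Theorem 5.** *Let $D$ be the centered ball of diameter $B$ in dimension $d\ge129(T+1)^5$, and fix $\mu_1\ge\dots\ge\mu_d\ge0$. Consider any randomized algorithm that makes $T$ exact gradient queries in $D$ and returns $\hat x\in D$. There are a matrix $H$ with these eigenvalues and a convex $H$-smooth loss such that, with probability at least $1/2$,*
$$\Delta(\hat x)\ge\frac{\mu_{T+1}B^2}{64(T+1)^2}.$$

*Proof.* Rescale so that $B=2$. Put $j=T+1$ and $\eta=1/(2j^{3/2})$. Draw a uniformly random orthonormal family $u_1,\dots,u_j$, and define
$$\phi_t(y)=\max_{i\le t}\big(\langle u_i,y\rangle-(i-1)\eta\big),\qquad\mathcal L_t(x)=\mu_j\min_y\Big\{\frac\eta4\phi_t(y)+\frac12\|x-y\|^2\Big\}.$$
The loss $\mathcal L=\mathcal L_j$ is convex and $\mu_jI$-smooth, and it depends only on the projection of $x$ onto the span of the $u_i$. It is therefore $H$-smooth for a matrix $H$ with the prescribed spectrum and with the $u_i$ as leading eigenvectors.

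The minimizing $y$ lies within $\eta/4$ of $x$. If $|\langle u_i,x\rangle|<\eta/4$ for all $i\ge t$, then $\phi_j=\phi_t$ on that ball. In that case $\nabla\mathcal L(x)=\nabla\mathcal L_t(x)$.

Simulate the algorithm by answering its $t$th query $y_t$ with $\nabla\mathcal L_t(y_t)$, and call its output $y_j$. Then $y_t$ depends only on $u_1,\dots,u_{t-1}$ and the algorithm's coins. Hence $\mathbb E\langle u_i,y_t\rangle^2\le1/(d-T)$ for $i\ge t$. By Chebyshev's inequality and a union bound, all these inner products are smaller than $\eta/4$ in absolute value, except with probability at most $64j^5/(d-T)\le1/2$.

When they are all small, the simulation agrees with the true run, and
$$\mathcal L(\hat x)\ge-\frac{\mu_j\eta}4\,j\eta=-\frac{\mu_j\eta}{8\sqrt j},\qquad\mathcal L\Big(-\frac1{\sqrt j}\sum_iu_i\Big)\le-\frac{\mu_j\eta}{4\sqrt j}.$$
The gap is at least $\mu_j/(16j^2)$. Averaging gives a fixed family $u_1,\dots,u_j$ for which this holds with probability at least $1/2$. ∎

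Taking $T+1$ equal nonzero eigenvalues gives the lower bound $\Omega(\operatorname{tr}(H)B^2/T^3)$. Thus the sample-oracle rate in Corollary 1 is optimal up to one logarithm in its first term. The exponent $2+\omega$ for polynomial decay is optimal as well.

When $\sigma$ and a bound $\mathsf t$ on the trace are known, the logarithm can be removed at constant confidence. Run the sample-oracle learner with $k=\lfloor2^{-20}T/J\rfloor$ and $k\lambda_1=\mathsf tB^2/k+\sigma BT^{3/2}$. Then (17) reads $\mathbb E[R_\tau+Z]=O(k\lambda_1)$, so Markov's inequality bounds the probability of an abort by $O(2^{-J})$. Taking $J$ to be a large absolute constant gives error $O(\mathsf tB^2/T^3+\sigma B/\sqrt T)$ with probability at least $0.9$. This matches both lower bounds up to constants.

## 5 Conclusion

Adaptive stochastic acceleration can depend on the whole spectrum of an unknown smoothness matrix while keeping the optimal noise term. For matrices of bounded trace, the exponent of the smoothness term rises from $2$ to $5/2$ with a plain bounded-variance oracle, and to the optimal value $3$ with convex sample losses.

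We have not shown that $5/2$ is the best exponent for the plain oracle. It would also be useful to remove the remaining logarithm without knowing the trace, to dispense with knowledge of $B$, and to replace the log-concave moment computations by inexpensive updates.

## References

- Z. Allen-Zhu and L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. ITCS, 2017.
- H. Asi and J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.
- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
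- Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.
- A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. ICML, 2019.
- N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.
- Y. Gordon, H. König and C. Schütt. Geometric and probabilistic estimates for entropy and approximation numbers of operators. *J. Approx. Theory*, 1987.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- D. van der Hoeven, T. van Erven and W. Kotłowski. The many faces of exponential weights in online learning. COLT, 2018.
- Y. Ji and G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.
- P. Joulani, A. Raj, A. György and C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. ICML, 2020.
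- A. Kavis, K. Levy, F. Bach and V. Cevher. UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. NeurIPS, 2019.
- D. Kovalev. SGD with adaptive preconditioning: unified analysis and momentum acceleration. Preprint, 2025.
- I. Kreisler, M. Ivgi, O. Hinder and Y. Carmon. Accelerated parameter-free stochastic optimization. COLT, 2024.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
- T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
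- A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
- D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang and P. Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888, 2026.
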